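\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[round,semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\title{Critical triads without monotonicity: characterization of a family of inconsistency rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
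\maketitle

\begin{abstract}
An inconsistency ranking is reducible if every pairwise comparison matrix is exactly as inconsistent as one of its triads. Monotonicity forces this critical triad to be the worst one. We ask which triads can be critical without monotonicity. We consider the reducible rankings that order triads in the usual way, are continuous, and never tie an inconsistent matrix with a consistent one, and we describe all of them by max--min formulas. The Koczkodaj ranking is the most severe member of this family. There is also a most lenient member, which is characterized by four independent axioms. For $n$ entities, the largest possible ratio between the logarithmic deviations of the worst and the critical triad is $2^{\Theta(n^2)}$. If monotonicity is retained for submatrices of a single size $r$, where $4\le r\le n$, a ratio of at most three is guaranteed if and only if $n\ge 3r-8$.

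\medskip
\noindent\textbf{\emph{JEL} classification number:} C44

\smallskip
\noindent\textbf{\emph{MSC} classes:} 90B50, 91B08
\end{abstract}

\section{Introduction}\label{Sec1}

A pairwise comparison matrix records how many times one entity is judged to be better than another. These judgements seldom fit together exactly. The smallest place where a conflict can appear is a triad, the submatrix belonging to three entities. The Koczkodaj index \citep{Koczkodaj1993,DuszakKoczkodaj1994} evaluates a matrix by its worst triad.

\citet{Csato2018} characterized the ranking induced by this index with six axioms. Four of them determine how triads are ranked. The fifth, \emph{reducibility}, says that each matrix is exactly as inconsistent as one of its triads, called critical. The sixth, \emph{monotonicity}, says that no triad is more inconsistent than the matrix containing it. A similar pair of requirements appears in \citet{KoczkodajUrban2018}.

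Reducibility is useful on its own, since it allows the verdict on a large matrix to be explained by three judgements. Monotonicity is a separate commitment, which any index that averages over the triads rejects. This suggests a question: \emph{if one triad is to represent the whole matrix, which triads can play this role, and how far can they be from the worst one?}

We know of no earlier answer. To prove that monotonicity is independent of the other axioms, \citet[Example~5]{Csato2018} lets the best triad be critical, but the resulting ranking ties some inconsistent matrices with consistent ones. The later characterization of \citet{Csato2019} concerns three entities only. \citet{BrunelliFedrizzi2019} aggregate the inconsistencies of the triads by, among other functions, ordered weighted averages. These include order statistics and so supply further examples, though not a classification.

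We replace monotonicity by ordinal forms of two standard requirements of \citet{BrunelliFedrizzi2015a}: continuity, and the separation of inconsistent matrices from consistent ones. The other five axioms of \citet{Csato2018} are kept. Rankings with these seven properties will be called \emph{regular}. The results are as follows.
\begin{itemize}
\item Regular rankings correspond bijectively to an explicit class of max--min formulas (Theorem~\ref{ThmClass}). Their number on matrices of size $n$ is $2^{n^{(1/2+o(1))n^2}}$, even if the labels of the entities are required to be irrelevant (Theorem~\ref{ThmCount}).
\item One regular ranking is the most lenient on every matrix. It finds the highest level at which the triads can be Pareto improved without changing any triad below that level. Four independent axioms characterize this \emph{repair ranking} (Theorem~\ref{ThmRepair}).
\item For regular rankings, the largest ratio between the logarithmic deviations of the worst and the critical triad equals an extremal constant of two-dimensional hypertrees, and it grows as $2^{\Theta(n^2)}$ (Theorem~\ref{ThmGap}).
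\item If a regular ranking is monotonic with respect to submatrices of one size $r\ge4$, the ratio is at most three for all $n\ge3r-8$. Neither the constant nor the range of $n$ can be improved (Theorem~\ref{ThmThree}).
\end{itemize}

Some of the tools come from other fields. Max--min representations of continuous selections of linear functions are known \citep{Bartels1995,Ovchinnikov2002}, and Lemma~\ref{LemPattern} adapts the usual line segment argument of that theory. Hypertrees were introduced by \citet{Kalai1983}, who bounded their torsion by the determinant estimate that we also use. Our lower bound in Theorem~\ref{ThmGap} follows the idea of \citet{Newman2019}, partly credited there to Speyer, of placing a long chain of doubling gadgets on few vertices.

Section~\ref{Sec2} fixes the notation and Section~\ref{Sec3} states the axioms. The regular rankings are characterized in Section~\ref{Sec4}, and the repair ranking in Section~\ref{Sec5}. Section~\ref{Sec6} compares the critical triad with the worst one. Section~\ref{Sec7} deals with independence, and Section~\ref{Sec8} concludes.

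\section{Preliminaries}\label{Sec2}

All logarithms have base two.

\begin{definition}
\emph{Pairwise comparison matrix}: A positive $n\times n$ matrix $\bA=[a_{ij}]$ with $a_{ij}a_{ji}=1$ for all $i,j$. It is \emph{consistent} if $a_{ij}a_{jk}=a_{ik}$ for all $i,j,k$.
\end{definition}

The set of these matrices is $\cA_n$, and we always assume $n\ge3$. A \emph{submatrix} is the restriction of a matrix to a subset of the entities. A \emph{triad} is a matrix or submatrix of size three. It is written as $(t_1;t_2;t_3)$, listing the entries in positions $(1,2)$, $(1,3)$ and $(2,3)$.

We put $\alpha_{ij}=\log a_{ij}$ and regard $\cA_n$ as a vector space in these coordinates. Linear combinations thus have the form $\bA^u\circ\bB^v=[a_{ij}^u b_{ij}^v]$.

An \emph{oriented triple} is a sequence $(i,j,k)$ of distinct entities, taken up to cyclic rotation. Each triple of entities has two orientations.

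\begin{definition}
\emph{Cycle value and deviation}: The cycle value of the oriented triple $\tau=(i,j,k)$ is
\[
c_\tau(\bA)=c_{ijk}(\bA)=\alpha_{ij}+\alpha_{jk}+\alpha_{ki}.
\]
The deviation of the triple, and of the corresponding triad $\bT$, is $d(\bT)=|c_\tau(\bA)|$.
\end{definition}

Each $c_\tau$ is a linear form, which changes sign when the orientation is reversed. For any four entities,
\begin{equation}\label{EqTetra}
c_{ijk}=c_{ijl}+c_{jkl}+c_{kil}.
\end{equation}
Hence four entities never contain exactly one inconsistent triple. Moreover, in an inconsistent matrix every entity belongs to an inconsistent triple.

Fix an entity $o$, and let $V\subset\cA_n$ be the subspace on which $\alpha_{oi}=0$ for all $i$. Its dimension is
\[
N=\binom{n-1}{2},
\]
and its only consistent element is the origin. Any matrix can be \emph{normalized}, that is, moved into $V$ without changing its cycle values: replace $\alpha_{ij}$ by $\alpha_{oi}+\alpha_{ij}+\alpha_{jo}$.

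\begin{definition}
\emph{Inconsistency ranking}: A complete and transitive relation $\succeq$ on $\bigcup_{n\ge3}\cA_n$. The relation $\bA\succeq\bB$ means that $\bA$ is at most as inconsistent as $\bB$. A real-valued \emph{index} $I$ induces the ranking in which $\bA\succeq\bB$ if and only if $I(\bA)\le I(\bB)$.
\end{definition}

Ties are denoted by $\sim$ and the strict part by $\succ$.

\begin{definition}
\emph{Koczkodaj ranking}: The ranking induced by $K(\bA)=\max_\tau c_\tau(\bA)$, the largest deviation in $\bA$.
\end{definition}

The Koczkodaj index itself equals $1-2^{-K}$.

\begin{definition}
\emph{Pattern}: For $s>0$, let
\[
P_s(\bA)=\{\tau: c_\tau(\bA)\ge s\}
\qquad\text{and}\qquad
P_+(\bA)=\{\tau:c_\tau(\bA)>0\}.
\]
The sets $P_s(\bA)$ with $\bA\in\cA_n$ and $s>0$ are the patterns of size $n$. They form a finite family $\cP_n$. A \emph{sign pattern} is a set $P_+(\bZ)$ with $\bZ$ inconsistent.
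\end{definition}

A sign pattern is a non-empty pattern, because $P_+(\bZ)=P_s(\bZ)$ for small $s$.

\begin{definition}
\emph{Repair}: Matrix $\bA\in\cA_n$ is \emph{repairable at level} $s>0$ if there is an $\bA'\in\cA_n$ such that
\begin{itemize}
\item $|c_\tau(\bA')|\le|c_\tau(\bA)|$ for all $\tau$, with at least one strict inequality;
\item $c_\tau(\bA')=c_\tau(\bA)$ whenever $|c_\tau(\bA)|<s$.
\end{itemize}
\end{definition}

\section{Axioms for a reducible ranking}\label{Sec3}

The first six axioms are those of \citet{Csato2018}.

\begin{axiom}
\emph{Positive responsiveness} ($PR$): For $s,t\ge1$, we have $(1;s;1)\succeq(1;t;1)$ if and only if $s\le t$.
\end{axiom}

\begin{axiom}
\emph{Invariance under inversion of preferences} ($IIP$): Every triad is tied with its transpose.
\end{axiom}

\begin{axiom}
\emph{Homogeneous treatment of entities} ($HTE$): $(1;t_2;t_3)\sim(1;t_2/t_3;1)$ for all $t_2,t_3>0$.
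\end{axiom}

\begin{axiom}
\emph{Scale invariance} ($SI$): $(t_1;t_2;t_3)\sim(kt_1;k^2t_2;kt_3)$ for all $t_1,t_2,t_3,k>0$.
\end{axiom}

\begin{axiom}
\emph{Reducibility} ($RED$): Every matrix is tied with one of its own triads.
\end{axiom}

\begin{axiom}
\emph{Monotonicity} ($MON$): $\bT\succeq\bA$ whenever $\bT$ is a triad of $\bA$.
\end{axiom}

Three further properties will be used.

\begin{axiom}
\emph{Continuity} ($CON$): For every matrix $\bB$ and every $n$, the sets $\{\bA\in\cA_n:\bA\succeq\bB\}$ and $\{\bA\in\cA_n:\bB\succeq\bA\}$ are closed in $\cA_n$.
\end{axiom}

\begin{axiom}
\emph{Separation} ($SEP$): No inconsistent matrix is tied with a consistent one.
\end{axiom}

\begin{axiom}
\emph{Repairability} ($REP$): If $\bT\in\cA_3$ is inconsistent and $\bT\succeq\bA$, then $\bA$ is repairable at level $d(\bT)$.
\end{axiom}

$SEP$ and $CON$ are ordinal versions of the first and the fifth axiom of \citet{BrunelliFedrizzi2015a}. Neither of them compares a matrix with its submatrices.

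Repairability can be read as a duty to justify a rejection. Suppose that $\bT$ marks the point at which inconsistency becomes unacceptable, and that $\bA$ is rejected by this standard. Then the analyst should be able to offer a revision that improves some triad, worsens none, and preserves the cycle values of the acceptable triads. We use this property to identify one end of a family of rankings, and do not claim that every application should adopt it.

\begin{definition}
\emph{Regular ranking}: An inconsistency ranking satisfying $PR$, $IIP$, $HTE$, $SI$, $RED$, $CON$ and $SEP$.
\end{definition}

\section{Characterization of the regular rankings}\label{Sec4}

Reducibility gives a regular ranking a canonical numerical scale, namely the deviation of the critical triad.

\begin{definition}
\emph{Critical index}: An index $I$ such that
\begin{itemize}
\item[(C1)] $I(\bA)$ is the deviation of some triad of $\bA$, for every $\bA$;
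\item[(C2)] $I$ is continuous on each $\cA_n$;
\item[(C3)] $I(\bA)>0$ whenever $\bA$ is inconsistent.
\end{itemize}
\end{definition}

\begin{lemma}\label{LemIndex}
A ranking is regular if and only if it is induced by a critical index. This index is unique.
\end{lemma}

\begin{proof}
Let $\succeq$ be regular. As in \citet{Csato2018}, applying $SI$ with $k=1/t_1$, then $HTE$, and then $IIP$ if necessary, gives $\bT\sim(1;2^{d(\bT)};1)$ for every triad $\bT$. By $PR$, triads are therefore ranked according to $d$.

For a matrix $\bA$, use $RED$ to choose a triad $\bT$ of $\bA$ with $\bA\sim\bT$, and put $I(\bA)=d(\bT)$. By transitivity, $I$ is well defined and induces $\succeq$. It satisfies (C1). No other index with (C1) induces $\succeq$, because (C1) forces $I=d$ on triads. For $s\ge0$, the sets $\{I\le s\}$ and $\{I\ge s\}$ are closed by $CON$, applied to $\bB=(1;2^s;1)$. This proves (C2). If $I(\bA)=0$, then $\bA$ is tied with a consistent triad, so $SEP$ gives (C3).

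Conversely, a critical index equals $d$ on triads, which yields the first four axioms. It vanishes on consistent matrices by (C1). Now $RED$, $CON$ and $SEP$ follow from (C1), (C2) and (C3), respectively.
\end{proof}

The next lemma shows that the truth of $I(\bA)\ge s$ depends only on the pattern $P_s(\bA)$, and that it does so monotonically.

\begin{lemma}\label{LemPattern}
Let $I$ be a critical index, $\bA,\bB\in\cA_n$ and $s,t>0$. If $I(\bA)\ge s$ and $P_s(\bA)\subseteq P_t(\bB)$, then $I(\bB)\ge t$.
\end{lemma}

\begin{proof}
For $0\le u\le1$, let $\bA_u=\bA^{1-u}\circ\bB^u$ and $s_u=(1-u)s+ut$. Define
\[
g(u)=I(\bA_u)-s_u,\qquad \ell_\tau(u)=c_\tau(\bA_u)-s_u.
\]
The function $g$ is continuous, and at each point it agrees with one of the finitely many affine functions $\ell_\tau$.

We have $g(0)\ge0$. Suppose that $g(1)<0$, and let $u^*<1$ be the last point at which $g$ is non-negative. Then $g(u^*)=0$, and $g$ is negative on $(u^*,1]$. Some $\ell_\tau$ agrees with $g$ along a sequence decreasing to $u^*$. This $\ell_\tau$ vanishes at $u^*$ and has a negative slope, so $\ell_\tau(0)\ge0>\ell_\tau(1)$. Thus $\tau\in P_s(\bA)\setminus P_t(\bB)$, a contradiction.
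\end{proof}

\begin{definition}
\emph{Admissible family}: A family $\cF\subseteq\cP_n$ that contains every sign pattern, does not contain the empty set, and is upward closed in $\cP_n$ with respect to inclusion.
\end{definition}

\begin{theorem}\label{ThmClass}
The regular rankings are in bijection with the sequences $(\cF_n)_{n\ge3}$ of admissible families $\cF_n\subseteq\cP_n$. The critical index belonging to such a sequence is
\begin{equation}\label{EqMaxMin}
I(\bA)=\max_{P\in\cF_n}\ \min_{\tau\in P}\ c_\tau(\bA),\qquad \bA\in\cA_n.
\end{equation}
\end{theorem}

\begin{proof}
Conditions (C1)--(C3) treat each size separately, so by Lemma~\ref{LemIndex} we may fix $n$.

Let $\cF$ be admissible, and denote the right-hand side of \eqref{EqMaxMin} by $I_\cF$. This function is continuous and vanishes on consistent matrices. It is positive at an inconsistent $\bA$, since $P_+(\bA)\in\cF$. Its value is therefore always a non-negative cycle value, that is, a deviation. Hence $I_\cF$ is critical. For $s>0$, we have $I_\cF(\bA)\ge s$ exactly when $P_s(\bA)$ contains a member of $\cF$. As $\cF$ is upward closed,
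\begin{equation}\label{EqLevel}
I_\cF(\bA)\ge s\iff P_s(\bA)\in\cF.
\end{equation}
In particular, different families give different indices.

Conversely, let $I$ be critical, and define
\[
\cF=\{P_s(\bA):\bA\in\cA_n,\ 0<s\le I(\bA)\}.
\]
By Lemma~\ref{LemPattern}, $\cF$ is upward closed, and $P_t(\bB)\in\cF$ if and only if $I(\bB)\ge t$. The family contains all sign patterns by (C3), and it omits the empty set by (C1). So it is admissible. By \eqref{EqLevel}, the non-negative functions $I$ and $I_\cF$ have the same upper level sets at all positive levels. They are therefore equal.
\end{proof}

It follows that every critical index depends only on the cycle values and is homogeneous: $I(\bA^u)=uI(\bA)$ for $u\ge0$. Neither property was assumed for matrices larger than a triad.

The classification also allows us to count the rankings that monotonicity excludes.

\begin{theorem}\label{ThmCount}
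Let $\nu_n$ be the number of different restrictions of regular rankings to $\cA_n$. Then
\[
\log\log\nu_n=\left(\tfrac12+o(1)\right)n^2\log n.
\]
The same formula holds if we count only the rankings that are invariant under relabelling the entities and under transposition.
\end{theorem}

\begin{proof}
Consider the matrix whose only non-zero logarithmic entries are $\alpha_{12}=-\alpha_{21}=s>0$. All its deviations are $0$ or $s$, so every critical index takes the value $s$ on it. Hence the restriction of a regular ranking to $\cA_n$ determines its critical index there, and $\nu_n$ is the number of admissible families.

\emph{Upper bound.} By scaling, every pattern has the form $P_1(\bA)$. Replacing $\bA$ by $\bA^{1+\varepsilon}$ with a small $\varepsilon>0$ keeps this pattern and moves the matrix off the $M=2\binom n3$ hyperplanes $c_\tau=1$. So $|\cP_n|$ is at most the number of regions of $M$ hyperplanes in dimension $D=\binom n2$. For $n\ge4$, the standard bound gives
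\[
|\cP_n|\le\sum_{i=0}^{D}\binom Mi\le\left(\frac{eM}{D}\right)^{D}\le(2n)^{n^2/2}.
\]
It remains to note that $\nu_n\le2^{|\cP_n|}$.

\emph{Lower bound.} Call a pattern \emph{free} if it is non-empty and contains no sign pattern. Let $n$ be large, $m=\lfloor n/\log n\rfloor$ and $p=n-1-m$. Name the entities $o$, $h_1,\dots,h_m$ and $v_1,\dots,v_p$. Choose any numbers $f_{ij}\in\{1,\dots,m\}$ for $1\le i<j\le p$, and set
\[
\alpha_{v_jh_l}=\frac{jl}{n^2},\qquad
\alpha_{v_iv_j}=1-\frac{(j-i)f_{ij}}{n^2}\quad(i<j).
\]
The logarithmic entries of all other pairs are zero. For $i<j$,
\[
c_{v_iv_jh_l}(\bA)=1+\frac{(j-i)(l-f_{ij})}{n^2}.
\]
Thus $P_1(\bA)$ is non-empty and determines all the $f_{ij}$. Every logarithmic entry has absolute value below one, so no triple of $P_1(\bA)$ contains $o$. Every sign pattern, however, has a triple containing $o$. We have therefore found $m^{\binom p2}$ free patterns.

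At least $m^{\binom p2}/n^3$ of them have the same cardinality. Let $\mathcal G$ be the set of all free patterns of this cardinality. The group generated by the relabellings and by the reversal of all orientations acts on $\mathcal G$ with at least
\[
L=\frac{m^{\binom p2}}{2\,n!\,n^3}
\]
orbits. For a union $\mathcal U$ of orbits, let $\cF_{\mathcal U}$ consist of the patterns that contain a sign pattern or a member of $\mathcal U$. This family is admissible and invariant under the group. Also $\cF_{\mathcal U}\cap\mathcal G=\mathcal U$, since the members of $\mathcal G$ are free and have equal cardinality. Transposing a matrix reverses all orientations in its patterns, so we obtain at least $2^L$ invariant rankings. Finally, $\log L=(1/2+o(1))n^2\log n$.
\end{proof}

\section{Characterization of the repair ranking}\label{Sec5}

The largest admissible family consists of all non-empty patterns, and by \eqref{EqLevel} it gives $K$. There is also a smallest one, consisting of the patterns that contain a sign pattern. It gives the following index.

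\begin{definition}
\emph{Repair ranking}: The ranking induced by
\[
R(\bA)=\max_{\bZ}\ \min_{\tau\in P_+(\bZ)}c_\tau(\bA),
\]
where $\bZ$ runs over the inconsistent matrices of the same size as $\bA$.
\end{definition}

\begin{lemma}\label{LemRepair}
Matrix $\bA$ is repairable at level $s>0$ if and only if $R(\bA)\ge s$.
\end{lemma}

\begin{proof}
If $R(\bA)\ge s$, take an inconsistent $\bZ$ with $P_+(\bZ)\subseteq P_s(\bA)$, and let $\bA'=\bA\circ\bZ^{-\varepsilon}$. For small $\varepsilon>0$, we have $0<c_\tau(\bA')<c_\tau(\bA)$ for all $\tau\in P_+(\bZ)$. The cycle values of the triples that are consistent in $\bZ$ do not change. So $\bA'$ is a repair at level $s$.

Conversely, let $\bA'$ be a repair at level $s$. Then $\bZ=\bA\circ[1/a'_{ij}]$ is inconsistent. If $c_\tau(\bZ)>0$, then $c_\tau(\bA')<c_\tau(\bA)$ and $|c_\tau(\bA')|\le|c_\tau(\bA)|$, which forces $c_\tau(\bA)>0$. Since this cycle value has been changed, $c_\tau(\bA)\ge s$. Hence $R(\bA)\ge s$.
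\end{proof}

\begin{theorem}\label{ThmRepair}
The index $R$ is critical, and every critical index $I$ satisfies
\begin{equation}\label{EqEnvelope}
R\le I\le K.
\end{equation}
The repair ranking is the unique inconsistency ranking satisfying reducibility, continuity, separation and repairability.
\end{theorem}

\begin{proof}
The index $R$ is given by \eqref{EqMaxMin} with the smallest admissible family. By Theorem~\ref{ThmClass}, it is critical and $R\le I$. The inequality $I\le K$ follows from (C1). The repair ranking satisfies $RED$, $CON$ and $SEP$ by Lemma~\ref{LemIndex}, and $REP$ by Lemma~\ref{LemRepair}.

For uniqueness, let $\succeq$ satisfy the four axioms, and let $\bS$ and $\bT$ be triads.
\begin{enumerate}
\item If $d(\bS)<d(\bT)$, then $\bS$ is not repairable at level $d(\bT)$, because none of its cycle values may be changed. By $REP$ and completeness, $\bS\succ\bT$.
\item If $d(\bS)=d(\bT)$, choose triads $\bT_k\to\bT$ with $d(\bT_k)>d(\bT)$. The first step and $CON$ give $\bS\succeq\bT$. By symmetry, $\bS\sim\bT$.
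\item Triads are thus ranked according to $d$, so $PR$, $IIP$, $HTE$ and $SI$ hold. The ranking is regular, and its critical index satisfies $I\ge R$.
\item If $I(\bA)=s>0$, then $\bA$ is tied with a triad of deviation $s$. By $REP$ and Lemma~\ref{LemRepair}, $R(\bA)\ge s$.
\end{enumerate}
Consequently, $I=R$.
\end{proof}

\begin{remark}
The index $R$ can be computed by linear programming. The inequality $R(\bA)\ge s$ holds exactly when the following system has a solution $\bZ$:
\[
c_\tau(\bZ)\ge0\ \text{ for }\tau\in P_s(\bA),\qquad
c_\tau(\bZ)=0\ \text{ if }|c_\tau(\bA)|<s,\qquad
\sum_{\tau\in P_s(\bA)}c_\tau(\bZ)=1.
\]
Only the positive deviations of $\bA$ have to be tried as values of $s$.
\end{remark}

\section{Distance of the critical triad from the worst one}\label{Sec6}

By \eqref{EqEnvelope}, the largest ratio $K/I$ allowed by regularity is the largest value of $K/R$. We determine it with the help of a third critical index, which ignores orientations.

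\begin{definition}
\emph{Hypertree}: A set $\cB$ of $N$ triples whose linear forms $c_\tau$, with one orientation chosen for each triple, are linearly independent. The \emph{hypertree index} is
\[
H(\bA)=\min_{\cB}\ \max_{\tau\in\cB}\ |c_\tau(\bA)|.
\]
\end{definition}

Hypertrees are the $\mathbb Q$-acyclic complexes of \citet{Kalai1983}, and $H$ is a bottleneck value in the sense of \citet{EdmondsFulkerson1970}. A set of triples contains a hypertree if and only if consistency on these triples forces the consistency of the whole matrix. Therefore $H$ satisfies (C3). It clearly satisfies (C1) and (C2), so it is critical.

\begin{example}\label{ExFive}
The indices $R$, $H$ and $K$ all differ on
\[
\bA=\begin{bmatrix}
1&1&1&1&1\\
1&1&1/4&1/16&4\\
1&4&1&1&1\\
1&16&1&1&8\\
1&1/4&1&1/8&1
\end{bmatrix}.
\]
The cycle values are
\[
\begin{array}{c|rrrrrrrrrr}
\tau&123&124&125&134&135&145&234&235&245&345\\ \hline
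c_\tau(\bA)&-2&-4&2&0&0&3&2&-4&-3&3
\end{array}
\]
so $K(\bA)=4$. Let $\bZ$ be normalized at entity $1$ and consistent on the five triples whose deviation in $\bA$ is at most two. Then only the comparison of entities $4$ and $5$ is free in $\bZ$. These five triples do not contain a hypertree, but together with $145$ they form one, so $H(\bA)=3$. Furthermore, $c_{145}(\bZ)=c_{245}(\bZ)$, whereas these cycle values have opposite signs in $\bA$. Thus $R(\bA)\le2$. Since $R(\bA)$ is a positive deviation, $R(\bA)=2$.
\end{example}

Given a hypertree $\cB$, each cycle value has a unique expansion $c_\tau=\sum_{\sigma\in\cB}\gamma_\sigma c_\sigma$. Let
\[
\rho_n=\max_{\cB,\,\tau}\ \sum_{\sigma\in\cB}|\gamma_\sigma|,
\]
where the maximum is taken over all hypertrees and oriented triples on $n$ entities. We have $\rho_3=1$, and \eqref{EqTetra} gives $\rho_4=3$.

\begin{theorem}\label{ThmGap}
Every critical index $I$ satisfies $K\le\rho_nI$ on $\cA_n$. There is an inconsistent matrix in $\cA_n$ at which equality holds for both $I=R$ and $I=H$. Furthermore,
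\begin{equation}\label{EqRho}
2^{\lfloor(n-1)/5\rfloor^2}\le\rho_n\le N\,3^{N/2},
\end{equation}
so $\rho_n=2^{\Theta(n^2)}$.
\end{theorem}

\begin{proof}
\emph{The sharp constant.} The cycle values on a hypertree can be prescribed freely. Hence $K\le\rho_nH$, and equality is obtained by taking a maximizing pair $(\cB,\tau)$ and setting $c_\sigma=\operatorname{sign}\gamma_\sigma$ for $\sigma\in\cB$. Since $R\le H$ and $R\le I$, the first two assertions will follow from $K\le\rho_nR$.

Let $\bA\in V$ be inconsistent, and put $s=R(\bA)$. Consider the polyhedron $Q$ of all $\bX\in V$ satisfying
\[
c_\tau(\bX)\ge0\ \text{ whenever }c_\tau(\bA)\ge0,\qquad
c_\tau(\bX)\le s\ \text{ whenever }0\le c_\tau(\bA)\le s.
\]
It contains $\bA$. If $Q$ were unbounded, it would have a non-zero, hence inconsistent, recession direction $\bZ\in V$. The first group of constraints, applied to the reversed triples, gives $c_\tau(\bZ)\le0$ whenever $c_\tau(\bA)\le0$. The second group gives $c_\tau(\bZ)\le0$ whenever $0\le c_\tau(\bA)\le s$. So $c_\tau(\bA)>s$ for all $\tau\in P_+(\bZ)$, contradicting $R(\bA)=s$.

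Thus $Q$ is a polytope. At any vertex, $N$ linearly independent constraints are binding. Their triples form a hypertree on which every deviation is $0$ or $s$, so $K\le\rho_ns$ at the vertex. Since $K$ is convex, $K(\bA)\le\rho_ns$.

\emph{Upper bound in \eqref{EqRho}.} In the coordinates of $V$, each $c_\tau$ has at most three non-zero coefficients, all equal to $\pm1$. By Cramer's rule, $\gamma_\sigma$ is a quotient of two $N\times N$ determinants with such rows. The denominator is a non-zero integer. By Hadamard's inequality, the numerator has absolute value at most $3^{N/2}$. Summing over $\sigma\in\cB$ gives the bound.

\emph{Lower bound in \eqref{EqRho}.} Let $q=\lfloor(n-1)/5\rfloor$. The case $q=0$ is trivial, so assume $q\ge1$. We construct a matrix $\bA$ with $H(\bA)\le1$ and $K(\bA)\ge2^{q^2}$.

Among the entities other than $o$, choose three disjoint groups: a group $X=\{x_1,\dots,x_q\}$, a group $Y$ divided into two-element sets $Y_1,\dots,Y_q$, and a group $W$ divided into two-element sets $W_1,\dots,W_q$. List the $q^2$ pairs $(i,j)\in\{1,\dots,q\}^2$ so that consecutive pairs agree in one coordinate, for instance row by row in alternating directions. Call the $k$th pair \emph{stage} $k$.

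Stage $k$, with pair $(i,j)$, uses the entities
\[
x=x_i,\qquad \{y,y'\}=Y_j,\qquad \{w,w'\}=W_l,\quad\text{where } l\equiv i+j\pmod q.
\]
If stage $k-1$ has the same $j$, let $y$ be the entity that was called $y'$ there. In all other respects the names are assigned arbitrarily. With $v=2^{k-1}$, set
\[
\alpha_{xy}=\alpha_{wy}=\alpha_{wy'}=\alpha_{w'y'}=\alpha_{xw'}=v,\qquad
\alpha_{xy'}=2v,\qquad
\alpha_{xw}=\alpha_{w'y}=0.
\]
Any two of $i,j,l$ determine the third, so no pair of entities is assigned twice. All remaining pairs get the logarithmic entry zero. They include the pairs within a group and the pairs containing $o$.

In every stage, the five triples
\begin{equation}\label{EqBand}
\{x,w,y\},\quad\{w,y,y'\},\quad\{w,w',y'\},\quad\{x,w',y\},\quad\{x,w',y'\}
\end{equation}
are consistent in $\bA$. Call $(x,y)$ the \emph{input} and $(x,y')$ the \emph{output} of the stage. The output of stage $k-1$ and the input of stage $k$ have the same entry and share one entity, while their other two entities lie in the same group. These three entities therefore form a consistent triple, which we call a \emph{link}.

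Let $\bZ\in V$ be consistent on every triple whose deviation in $\bA$ is at most one, and denote its logarithmic entries by $\zeta$. The triples containing $o$ show that $\zeta$ vanishes on every pair with $|\alpha|\le1$. This covers all pairs with $\alpha=0$, as well as the input of the first stage. If $\zeta$ vanishes on the input of a stage, then the triples in \eqref{EqBand}, taken in order, give
\[
\zeta_{wy}=0,\quad\zeta_{wy'}=0,\quad\zeta_{w'y'}=0,\quad\zeta_{xw'}=0,\quad\zeta_{xy'}=0.
\]
The link then shows that $\zeta$ vanishes on the next input. By induction, $\zeta=0$ everywhere.

Hence the triples of deviation at most one contain a hypertree, and $H(\bA)\le1$. On the other hand, $o$ and the last output form a triple of deviation $2^{q^2}$.
\end{proof}

For example, take $n=26$ and raise the entries of the constructed matrix to a common power so that the largest becomes $9$. All entries then lie between $1/9$ and $9$, and one triad misses consistency by a factor of nine. Nevertheless, both $R$ and $H$ rank this matrix as less inconsistent than the triad $(1;\,1.0000001;\,1)$.

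\begin{remark}\label{RemStandard}
The usual axioms for indices do not prevent this. Both $R$ and $H$ are continuous, homogeneous, invariant under relabelling and transposition, and zero exactly on consistent matrices. By (C1) and (C3), both equal $K$ on a matrix obtained from a consistent one by changing a single comparison. They therefore satisfy the five axioms of \citet{BrunelliFedrizzi2015a} and the sixth one added by \citet{Brunelli2017}. In addition, $H$ is a non-decreasing function of each deviation.
\end{remark}

A weak form of monotonicity changes the picture completely once the matrix is large enough.

\begin{definition}
\emph{Monotonicity for size $r$} ($MON_r$): $\bB\succeq\bA$ whenever $\bB$ is a submatrix of $\bA$ of size $r$.
\end{definition}

The property $MON_3$ is the same as $MON$, and for a regular ranking it forces $I=K$.

\begin{theorem}\label{ThmThree}
Let $n\ge r\ge4$. The inequality $K\le3I$ holds on $\cA_n$ for the critical index of every regular ranking satisfying $MON_r$ if and only if $n\ge3r-8$. The constant $3$ cannot be lowered for any such $n$ and $r$.
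\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $n\ge3r-8$, and let $c_{ijk}(\bA)=K(\bA)>0$. By \eqref{EqTetra}, for each other entity $l$, one of $c_{ijl}(\bA)$, $c_{jkl}(\bA)$ and $c_{kil}(\bA)$ is at least $K(\bA)/3$. There are $n-3\ge3(r-4)+1$ such entities. After rotating $(i,j,k)$ if necessary, $r-3$ of them satisfy $c_{ijl}(\bA)\ge K(\bA)/3$.

Let $\bB$ be the submatrix on these entities together with $i,j,k$. It has size $r$. Let $\bZ$ be the matrix on the same entities whose only non-zero logarithmic entries are $\zeta_{ij}=-\zeta_{ji}=1$. Then $P_+(\bZ)$ consists of the oriented triples $(i,j,l)$, including $(i,j,k)$, and all of them have cycle value at least $K(\bA)/3$ in $\bB$. By $MON_r$ and \eqref{EqEnvelope},
\[
I(\bA)\ge I(\bB)\ge R(\bB)\ge K(\bA)/3.
\]

\emph{Necessity.} Let $r\le n\le3r-9$. Define $I=R$ on matrices of size at most $r$. On a larger matrix, let $I$ be the maximum of $R$ over its submatrices of size $r$. This index is critical, and its ranking satisfies $MON_r$.

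Divide the entities $4,\dots,n$ into sets $G_1,G_2,G_3$, each with at most $r-4$ elements. For every rotation $(i,j,k)$ of $(1,2,3)$, set $\alpha_{ij}=1$, and set $\alpha_{jg}=\alpha_{gi}=1/4$ for $g\in G_k$. All other pairs get zero. The deviations are
\begin{itemize}
\item $3$ for $\{1,2,3\}$;
\item $3/2$ for $\{i,j,g\}$ with $g\in G_k$;
\item $3/4$ for the other triples containing exactly two of $1,2,3$;
\item at most $1/2$ for all remaining triples.
\end{itemize}
Call the triples of the first two kinds \emph{heavy}.

Suppose that $I(\bA)\ge1$. Then some set $E$ of $r$ entities carries an inconsistent matrix $\bZ$ whose inconsistent triples are all heavy. By \eqref{EqTetra}, $\{1,2,3\}$ cannot be its only inconsistent triple, so $\bZ$ is inconsistent on some $\{i,j,g\}$ with $g\in G_k$. The set $\{1,2,3\}\cup G_k$ has at most $r-1$ elements, hence some $l\in E$ lies outside it. But $\{i,j,g\}$ is the only heavy triple in $\{i,j,g,l\}$, which contradicts \eqref{EqTetra}. Therefore $I(\bA)<1=K(\bA)/3$.

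\emph{The constant.} On matrices of size at least four, let $I$ be the second largest of the deviations of the triples, counted with multiplicity. On triads, let $I=d$. This index is critical, with (C3) following from \eqref{EqTetra}. Its ranking satisfies $MON_r$ for all $r\ge4$. If $\alpha_{12}=\alpha_{23}=\alpha_{31}=1$ and all other pairs get zero, then $K(\bA)=3$ and $I(\bA)=1$.
\end{proof}

The gap disappears altogether under two familiar properties that make no reference to submatrices. \emph{Order invariance} requires a matrix to be tied with each of its relabellings. \emph{Upper boundedness} \citep{BrunelliFedrizzi2015b} comes from group decisions. In ordinal form, it says that if $\bA,\bB\in\cA_n$ and $\bA\succeq\bB$, then $\bA^u\circ\bB^{1-u}\succeq\bB$ for all $0\le u\le1$.

\begin{proposition}\label{PropUB}
The Koczkodaj ranking is the only regular ranking that is order invariant and upper bounded.
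\end{proposition}

\begin{proof}
The index $K$ is critical, order invariant and convex, so its ranking has the stated properties.

Let $I$ be the critical index of any such ranking. If $u>I(\bA)$ and $v>I(\bB)$, then $(\bA\circ\bB)^{1/(u+v)}$ is a weighted geometric mean of $\bA^{1/u}$ and $\bB^{1/v}$. Homogeneity and upper boundedness give $I(\bA\circ\bB)<u+v$. Hence $I$ is subadditive, and so convex.

Choose a matrix in $\cA_n$ at which all the forms $c_\tau$ take different values. By (C1) and (C2), $I$ coincides with a single form $c_\sigma$ in a neighbourhood of this matrix. Convexity gives $I\ge c_\sigma$ on all of $\cA_n$. By order invariance, $I\ge c_\tau$ for every $\tau$. Thus $I=K$.
\end{proof}

\section{Independence of the axioms}\label{Sec7}

We show that none of the four axioms of Theorem~\ref{ThmRepair} can be omitted. For $0\le\varepsilon<1$, let $\bA_\varepsilon\in\cA_4$ have $\alpha_{12}=1$, $\alpha_{34}=\varepsilon$, and zero on the other pairs. Its deviations are $1,1,\varepsilon,\varepsilon$.

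\begin{example}
Let $\succeq^1$ be induced by the index that equals $R$ on triads and $R/2$ on larger matrices.
\end{example}

\begin{lemma}
The ranking $\succeq^1$ satisfies $CON$, $SEP$ and $REP$, but not $RED$.
\end{lemma}

\begin{proof}
The index is continuous and vanishes exactly on consistent matrices. It equals $d$ on triads and never exceeds $R$, so $REP$ follows from Lemma~\ref{LemRepair}. Its value at $\bA_0$ is $1/2$, which is not a deviation of $\bA_0$.
\end{proof}

\begin{example}
Let $\succeq^2$ be induced by the smallest positive deviation, with the value zero on consistent matrices.
\end{example}

\begin{lemma}
The ranking $\succeq^2$ satisfies $RED$, $SEP$ and $REP$, but not $CON$.
\end{lemma}

\begin{proof}
$RED$ and $SEP$ hold by definition. On an inconsistent matrix, $R$ is a positive deviation, so the index never exceeds $R$. This gives $REP$. A triad $\bT$ of deviation $1/2$ satisfies $\bA_\varepsilon\succeq^2\bT$ for $0<\varepsilon\le1/2$, but not for $\varepsilon=0$. So $CON$ fails.
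\end{proof}

\begin{example}
Let $\succeq^3$ be induced by the smallest deviation, as in \citet[Example~5]{Csato2018}.
\end{example}

\begin{lemma}
The ranking $\succeq^3$ satisfies $RED$, $CON$ and $REP$, but not $SEP$.
\end{lemma}

\begin{proof}
The index satisfies (C1) and (C2), and it never exceeds $R$. It vanishes at the inconsistent matrix $\bA_0$.
\end{proof}

Finally, the Koczkodaj ranking is regular. It violates $REP$, because the matrix of Example~\ref{ExFive} is tied with a triad of deviation four but is not repairable at that level. Table~\ref{Table1} collects these observations.

\begin{table}[htbp]
\centering
\caption{Independence of the axioms in Theorem~\ref{ThmRepair}}\label{Table1}
\begin{tabular}{lcccc}
\toprule
Ranking & $RED$ & $CON$ & $SEP$ & $REP$\\
\midrule
Repair & \checkmark & \checkmark & \checkmark & \checkmark\\
\midrule
$\succeq^1$ & $\times$ & \checkmark & \checkmark & \checkmark\\
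$\succeq^2$ & \checkmark & $\times$ & \checkmark & \checkmark\\
$\succeq^3$ & \checkmark & \checkmark & $\times$ & \checkmark\\
Koczkodaj & \checkmark & \checkmark & \checkmark & $\times$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{Sec8}

Reducibility may look like the axiom that does most of the work in the characterization of the Koczkodaj ranking. Our results show how much is left to monotonicity. Without it, the regular rankings form a doubly exponential family, bounded by the Koczkodaj ranking on one side and by the repair ranking on the other.

We do not propose the repair ranking as a general replacement for the Koczkodaj ranking. Indeed, Theorem~\ref{ThmGap} and Remark~\ref{RemStandard} show that the standard axioms, even together with reducibility, allow a serious conflict to be almost ignored. The index $R$ is nevertheless informative as a diagnostic. If a tolerance $s$ satisfies $R(\bA)<s\le K(\bA)$, then some triads are unacceptable, but none can be improved without worsening another triad or changing the cycle value of an acceptable one. Those who wish to exclude lenient rankings need not accept $MON$ in full: Theorem~\ref{ThmThree} and Proposition~\ref{PropUB} offer two alternatives.

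Two quantitative questions remain open. We have determined the order of $\log\rho_n$, but not whether $n^{-2}\log\rho_n$ converges or what its limit would be. Also, under $MON_r$ the largest ratio $K/I$ is $2^{\Theta(r^2)}$ for $n=r$ and exactly three for $n\ge3r-8$. We do not know for which constants $\lambda\in(1,3)$ it remains bounded as $r$ grows with $n\ge\lambda r$.

\begin{thebibliography}{99}

\bibitem[Bartels et~al.(1995)]{Bartels1995}
Bartels, S.~G., Kuntz, L., and Scholtes, S. (1995). Continuous selections of linear functions and nonsmooth critical point theory. \emph{Nonlinear Analysis}, 24(3):385--407.

\bibitem[Brunelli(2017)]{Brunelli2017}
Brunelli, M. (2017). Studying a set of properties of inconsistency indices for pairwise comparisons. \emph{Annals of Operations Research}, 248:143--161.

\bibitem[Brunelli and Fedrizzi(2015a)]{BrunelliFedrizzi2015a}
Brunelli, M. and Fedrizzi, M. (2015a). Axiomatic properties of inconsistency indices for pairwise comparisons. \emph{Journal of the Operational Research Society}, 66(1):1--15.

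\bibitem[Brunelli and Fedrizzi(2015b)]{BrunelliFedrizzi2015b}
Brunelli, M. and Fedrizzi, M. (2015b). Boundary properties of the inconsistency of pairwise comparisons in group decisions. \emph{European Journal of Operational Research}, 240(3):765--773.

\bibitem[Brunelli and Fedrizzi(2019)]{BrunelliFedrizzi2019}
Brunelli, M. and Fedrizzi, M. (2019). A general formulation for some inconsistency indices of pairwise comparisons. \emph{Annals of Operations Research}, 274:155--169.

\bibitem[Csat\'o(2018)]{Csato2018}
Csat\'o, L. (2018). Characterization of an inconsistency ranking for pairwise comparison matrices. \emph{Annals of Operations Research}, 261:155--165. arXiv:1610.07388.

\bibitem[Csat\'o(2019)]{Csato2019}
Csat\'o, L. (2019). Axiomatizations of inconsistency indices for triads. \emph{Annals of Operations Research}, 280:99--110. arXiv:1801.03355.

\bibitem[Duszak and Koczkodaj(1994)]{DuszakKoczkodaj1994}
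Duszak, Z. and Koczkodaj, W.~W. (1994). Generalization of a new definition of consistency for pairwise comparisons. \emph{Information Processing Letters}, 52(5):273--276.

\bibitem[Edmonds and Fulkerson(1970)]{EdmondsFulkerson1970}
Edmonds, J. and Fulkerson, D.~R. (1970). Bottleneck extrema. \emph{Journal of Combinatorial Theory}, 8(3):299--306.

\bibitem[Kalai(1983)]{Kalai1983}
Kalai, G. (1983). Enumeration of $\mathbb Q$-acyclic simplicial complexes. \emph{Israel Journal of Mathematics}, 45(4):337--351.

\bibitem[Koczkodaj(1993)]{Koczkodaj1993}
Koczkodaj, W.~W. (1993). A new definition of consistency of pairwise comparisons. \emph{Mathematical and Computer Modelling}, 18(7):79--84.

\bibitem[Koczkodaj and Urban(2018)]{KoczkodajUrban2018}
Koczkodaj, W.~W. and Urban, R. (2018). Axiomatization of inconsistency indicators for pairwise comparisons. \emph{International Journal of Approximate Reasoning}, 94:18--29.

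\bibitem[Newman(2019)]{Newman2019}
Newman, A. (2019). Small simplicial complexes with prescribed torsion in homology. \emph{Discrete \& Computational Geometry}, 62:433--460. arXiv:1707.09271.

\bibitem[Ovchinnikov(2002)]{Ovchinnikov2002}
Ovchinnikov, S. (2002). Max-min representation of piecewise linear functions. \emph{Beitr\"age zur Algebra und Geometrie}, 43(1):297--302.

\end{thebibliography}

\end{document}
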